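# Weighted bootstrap for U-statistics with a lattice projection

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the accuracy of the weighted bootstrap for a standardized non-degenerate U-statistic of degree two whose linear projection has a lattice distribution. The weights are i.i.d. and non-lattice, with the usual three moments prescribed. The projection has a finite third moment and the kernel a finite moment of order 5/3. We find the almost sure limit of $\sqrt n$ times the Kolmogorov error. This limit is zero if and only if the part of the quadratic component orthogonal to the projection has *infinite* variance. The proof extends Esseen's lattice expansion to U-statistics. Under the same moment assumptions, it gives a necessary and sufficient condition for the one-term Edgeworth expansion.

*AMS subject classifications:* primary 62E20; secondary 60F05, 62G09

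*Keywords:* Weighted bootstrap; U-statistic; Lattice distribution; Edgeworth expansion

## 1. Introduction

Consider i.i.d. observations $X_1,\dots,X_n$ in a measurable space and a symmetric kernel $h$. With $h_{ij}=h(X_i,X_j)$ and $\theta=Eh_{12}$, put
$$U_n=\binom n2^{-1}\sum_{i<j}h_{ij},\qquad g(x)=Eh(x,X_1)-\theta .$$
We suppose that $Eg^2(X_1)>0$, and rescale $h$ so that $Eg^2(X_1)=1$. The distribution function to be estimated and its one-term Edgeworth expansion are
$$F_n(x)=P\{\sqrt n(U_n-\theta)/2\le x\},\qquad E_{1n}(x)=\Phi(x)-\frac{\gamma}{6\sqrt n}(x^2-1)\phi(x),$$
where $\gamma=Eg^3(X_1)+3c$ and $c=E\{g(X_1)g(X_2)h_{12}\}$. Jing and Wang [12] proved that
$$\sup_x|F_n(x)-E_{1n}(x)|=o(n^{-1/2})\tag{1}$$
if $E|g(X_1)|^3<\infty$, $E|h_{12}|^{5/3}<\infty$ and $g(X_1)$ is non-lattice. These moment exponents are optimal for Berry–Esseen bounds; see [1], and [11] for recent results on such bounds.

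Wang and Jing [16] showed that suitably weighted bootstraps estimate $F_n$ with error $o(n^{-1/2})$, assuming $E|h_{12}|^3<\infty$. For Efron's bootstrap, see Helmers [10]. The argument in [16] uses smoothness twice. Smooth weights make the bootstrap distribution follow $E_{1n}$, whatever the law of $g(X_1)$. Smoothness of $g(X_1)$ is needed only to make $F_n$ follow $E_{1n}$ as well. We ask how accurate the weighted bootstrap is when $g(X_1)$ is lattice.

For a sample mean, Esseen [8] showed that a sawtooth term of size $n^{-1/2}$ appears, and Singh [14] showed that Efron's bootstrap then loses second-order accuracy in general. A U-statistic is different, because its quadratic part moves it off the lattice. It may even have a continuous distribution.

Under the above moment conditions we obtain a complete answer. If the kernel has finite variance, the sawtooth is averaged over a conditional Gaussian chaos. This damps it by an explicit Fredholm determinant but never removes it. If the kernel has infinite variance, the sawtooth disappears away from the origin. It disappears everywhere exactly when a certain projection $\psi^\perp$ of the kernel has infinite variance. Thus a heavier tail can make the bootstrap *more* accurate.

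Zhang and Xia [17] remark that they know of no lattice expansion for U-statistics. The closest work known to us is that of Berkowitz, Sah and Sawhney [3]. They disproved the local limit theorem for counts of arithmetic progressions, by showing that the nonlinear terms fluctuate on the scale of the gaps of the linear term. Decrouez and Hall [6] studied sums of several lattice means. The kernel $\psi^\perp$ occurs in Bloznelis and Götze [5], following Götze and van Zwet, where its non-vanishing yields a two-term expansion under Cramér's condition. Our proofs use the block method of [2,4] and the symmetrization of Götze [9].

Section 2 contains the results on the bootstrap, and Section 3 the expansions of $F_n$ behind them. Section 4 gives the proofs, with auxiliary estimates deferred to the Appendix.

## 2. Main results for weighted bootstrap U-statistics

Let $\xi_1,\xi_2,\dots$ be i.i.d. weights independent of the data, and let $P^*$ denote probability given the data. Put $\hat h_{ij}=h_{ij}-U_n$ and
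$$\hat g_j=\frac1n\sum_{i\ne j}\hat h_{ij},\qquad \sigma_n^2=\frac4n\sum_{j=1}^n\hat g_j^2,\qquad \tilde U_\xi=\frac1{n^2}\sum_{i\ne j}\xi_i\xi_j\hat h_{ij}.$$
The bootstrap estimate of $F_n$ is $F_n^*(x)=P^*(\sqrt n\,\tilde U_\xi/\sigma_n\le x)$. This is the procedure of [16, Theorem 2.4], after standardizing the weights and omitting a term $4U_n^2/n^2$ from $\sigma_n^2$. Our conditions are

(A1) $E|g(X_1)|^3<\infty$ and $E|h_{12}|^{5/3}<\infty$;

(A2) $\xi_1$ is non-lattice, $E|\xi_1|^3<\infty$, and $E\xi_1=E(\xi_1-1)^2=E(\xi_1-1)^3=1$.

For instance, (A2) holds if $\xi_1+1$ is Gamma with shape 4 and scale $1/2$.

### 2.1. Second-order accuracy

Define
$$\psi(x,y)=h(x,y)-\theta-g(x)-g(y),\qquad u(x)=E\{\psi(x,X_1)g(X_1)\}-cg(x),$$
$$\psi^\perp(x,y)=\psi(x,y)-g(x)u(y)-u(x)g(y)-cg(x)g(y).\tag{2}$$
Under (A1), Hölder's inequality shows that $u$ and $\psi^\perp$ belong to $L^{5/3}$. Both are orthogonal to $1$ and $g$ in each variable. Moreover, $Eh_{12}^2<\infty$ if and only if both belong to $L^2$.

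**Theorem 2.1.** *Under* (A1) *and* (A2),
$$\sup_x|F_n^*(x)-F_n(x)|=o(n^{-1/2})\quad a.s.$$
*if and only if $g(X_1)$ is non-lattice or $E\psi^\perp(X_1,X_2)^2=\infty$.*

### 2.2. The exact error in the lattice case

Suppose that $g(X_1)\in a+d\mathbb Z$ a.s., with $d>0$ maximal, and write $\omega=2\pi/d$.

If $\psi^\perp\in L^2$, take orthonormal eigenfunctions of the integral operator $\psi^\perp$ that are orthogonal to $1$ and $g$. Choose them so that their closed span contains the range of the operator, and also contains $u$ when $u\in L^2$. Let $\lambda_j$ be the eigenvalues and $u_j$ the coefficients of $u$. With independent standard normal variables $Z_j$, set
$$G_x=\frac12\sum_{j\ge1}\lambda_j(Z_j^2-1)+x\sum_{j\ge1}u_jZ_j+\frac c2(x^2-1).$$
This is defined for all $x$ if $u\in L^2$. Otherwise it is defined only for $x=0$, with the middle term omitted. Let $\operatorname{saw}(z)=\lfloor z\rfloor-z+\frac12$ and
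$$R(x,z)=d\,\phi(x)\,E\operatorname{saw}\Big(\frac{z-G_x}{d}\Big).\tag{3}$$
Whenever $G_x$ is undefined, in particular for all $x$ if $\psi^\perp\notin L^2$, put $R(x,z)=0$. Finally, let
$$\Gamma=\sup_{x,z}|R(x,z)|,\qquad \Pi=\prod_j(1+\omega^2\lambda_j^2)^{-1/4},$$
with $\Pi=0$ if $\psi^\perp\notin L^2$. Thus $\Pi>0$ exactly when $\psi^\perp\in L^2$.

**Theorem 2.2.** *If* (A1) *and* (A2) *hold and $g(X_1)$ is lattice, then*
$$\lim_{n\to\infty}\sqrt n\,\sup_x|F_n^*(x)-F_n(x)|=\Gamma\quad a.s.\tag{4}$$
*Moreover,*
$$\frac{d\,\Pi}{4\sqrt{2\pi}}\le\Gamma\le\frac{d\,\Pi}{\sqrt{2\pi}}.\tag{5}$$

Both theorems follow from Section 3 and the next result. It extends the bootstrap expansions of [16] to the moment conditions (A1).

**Theorem 2.3.** *Under* (A1) *and* (A2), $\sup_x|F_n^*(x)-E_{1n}(x)|=o(n^{-1/2})$ *a.s.*

**Remark 2.1.** The limit (4) holds for every estimator that is uniformly $E_{1n}+o(n^{-1/2})$ a.s. By [16, Theorem 2.2], this includes the dependent weights of that paper under its conditions, among them $E|h_{12}|^3<\infty$. We do not treat lattice weights, Efron's bootstrap or studentized statistics.

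**Remark 2.2.** Consider the sample variance of integer-valued data with at least three support points and a finite sixth moment. Here $g(x)-g(y)$ is proportional to $(x-y)(x+y-2EX_1)$. Hence the weighted bootstrap is second-order accurate if and only if $EX_1$ is irrational.

**Remark 2.3.** Let $X_1$ follow a mixture of the uniform laws on two concentric circles. Take the Riesz kernel $|x-y|^{-\alpha}$ with $0<\alpha<3/5$. Except for at most one mixing proportion, $g$ takes exactly two values. Also $u=0$ and (A1) holds. The weighted bootstrap is therefore second-order accurate for $1/2\le\alpha<3/5$, but not for the milder singularities $\alpha<1/2$.

## 3. Edgeworth expansion for U-statistics with a lattice projection

**Theorem 3.1.** *Suppose that* (A1) *holds and $g(X_1)$ is lattice.*

(i) *We have $\lim_n\sqrt n\sup_x|F_n(x)-E_{1n}(x)|=\Gamma$, and $\Gamma$ satisfies* (5).

(ii) *If $Eh_{12}^2<\infty$ and $\psi^\perp\neq0$ in $L^2$, then, uniformly in $x$,*
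$$F_n(x)=E_{1n}(x)+n^{-1/2}R(x,x\sqrt n-na)+o(n^{-1/2}).$$

(iii) *If $Eh_{12}^2=\infty$, then $\sup_{|x|\ge\varepsilon}|F_n(x)-E_{1n}(x)|=o(n^{-1/2})$ for every $\varepsilon>0$.*

When $\psi=0$, formula (3) is Esseen's sawtooth term. When $\psi^\perp\in L^2$ but $u\notin L^2$, parts (i) and (iii) show that the lattice effect survives, but only at the origin. Part (i) and the theorem of [12] give the following criterion.

**Theorem 3.2.** *Under* (A1), *the expansion* (1) *holds if and only if $g(X_1)$ is non-lattice or $E\psi^\perp(X_1,X_2)^2=\infty$.*

## 4. Proofs of main results

Theorems 2.1 and 2.2 are immediate from Theorems 2.3, 3.1 and 3.2, so it remains to prove Theorems 3.1 and 2.3. The letters $A$ and $b$ denote positive constants independent of $n$, which may change from line to line. We take $n$ large. We write $\langle f,f'\rangle=Ef(X_1)f'(X_1)$, $E[W;B]=E(W1_B)$, and
$$\hat E_{1n}(t)=e^{-t^2/2}\{1+\gamma(it)^3/(6\sqrt n)\}.$$

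### 4.1. Proof of Theorem 3.1

For a set $I$ of indices and a set $\mathcal P$ of pairs $i<j$, let
$$S_I=\sum_{j\in I}g(X_j),\qquad Q_{\mathcal P}=\frac1{n-1}\sum_{(i,j)\in\mathcal P}\psi(X_i,X_j).$$
Write $S$ and $Q$ for the full sums and $S_N$ for $S_{\{1,\dots,N\}}$. Then $n(U_n-\theta)/2=S+Q$. We use three standard facts.

First, martingale differences satisfy $E|\sum D_j|^{5/3}\le2\sum E|D_j|^{5/3}$ (see [15]). Two applications give
$$E|Q_{\mathcal P}|^{5/3}\le4|\mathcal P|(n-1)^{-5/3}\|\psi\|_{5/3}^{5/3}.\tag{6}$$

Second, let $\chi(t)=Ee^{itg(X_1)}$. For each $t_0<\omega$, maximality of $d$ gives
$$|\chi(t)|\le e^{-bt^2},\qquad |t|\le t_0.\tag{7}$$

Third, the local limit theorem [13] states that $\sqrt n\,d^{-1}P(S=\ell)-\phi(\ell/\sqrt n)\to0$ uniformly in $\ell\in na+d\mathbb Z$. Consequently,
$$\sqrt n\,E[W;S=\ell]\le A\,EW\tag{8}$$
whenever $W\ge0$ does not depend on some block of at least $n/4$ observations. Every pair misses one of any three disjoint blocks. Splitting $\mathcal P$ accordingly, we get from (8) that
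$$\sqrt n\,E[\,|Q_{\mathcal P}|;S=\ell]\le A|\mathcal P|^{1/2}/n\qquad\text{if }\psi\in L^2.\tag{9}$$

Define
$$D_n(y)=\sqrt n\{P(S+Q\le y)-E_{1n}(y/\sqrt n)\}.$$
By Lemma A.1 and Esseen's smoothing inequality [13], the $D_n$ are uniformly bounded. Also $D_n(y)+Ay$ is nondecreasing in $y$.

Let $(y_n)$ be any real sequence. After passing to a subsequence, we may assume that

- $y_n/\sqrt n\to x\in[-\infty,\infty]$;
- $y_n-na\to z$ modulo $d$;
- $y_n(n-1)^{-1}\sum_ju(X_j)$ converges in distribution modulo $d$ to some $V$.

Define a random variable $G$ as follows.

(a) If $x$ is finite and $\psi\in L^2$, let $G=G_x$.

(b) If $x=0$, $\psi^\perp\in L^2$ and $u\notin L^2$, let $G=G_0+V$, with independent summands.

(c) In all other cases, let $G$ be uniform on $[0,d]$.

Put $r(v)=d\,\phi(x)E\operatorname{saw}((z+v-G)/d)$. Then $|r|\le\Gamma$ in every case, and $r=0$ in case (c). We shall show that $r$ is the local limit of $D_n(y_n+\cdot)$.

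**Step 1. The quadratic part given the linear part.** Put
$$H_n(\tau,\ell)=\sqrt n\,d^{-1}E[e^{i\tau Q};S=\ell],$$
which is uniformly bounded. We claim that for $\tau=k\omega$ with $k\ne0$ an integer, and for lattice points $\ell_n=y_n+O(1)$,
$$H_n(\tau,\ell_n)\to\phi(x)Ee^{i\tau G}.\tag{10}$$
For infinite $x$ this is the local limit theorem. In case (a) it is Lemma A.5 with $w_n=0$. Two cases remain. In both, $e_1,\dots,e_K$ are bounded orthonormal functions orthogonal to $1$ and $g$, and $[w]^2=\sum_k\langle w,e_k\rangle^2$. The constants $A$ in this step do not depend on these functions.

*The case $\psi^\perp\in L^2$, $u\notin L^2$, $x$ finite.* Let $Q^\perp$ be $Q$ with $\psi^\perp$ in place of $\psi$. By (2),
$$Q=Q^\perp+\frac{S}{n-1}\sum_ju(X_j)+\frac{cS^2}{2(n-1)}-\frac1{n-1}\sum_j\Big(gu+\frac c2g^2\Big)(X_j).$$
Split the last sum into halves, and apply (8) and the law of large numbers in $L^1$. With $w_n=\tau\ell_nu/(n-1)$, we obtain
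$$H_n(\tau,\ell_n)=e^{i\tau c(x^2-1)/2}\sqrt n\,d^{-1}E\big[e^{i\tau Q^\perp+i\sum_jw_n(X_j)};S=\ell_n\big]+o(1).\tag{11}$$
If $x=0$, then $\|w_n\|_{5/3}=o(n^{-1/2})$ and $(Ee^{iw_n(X_1)})^n\to Ee^{i\tau V}$. Lemma A.5, applied to $\psi^\perp$, gives (10).

If $x\ne0$, delete from $Q^\perp$ the pairs that meet a block of $\lceil\delta n\rceil$ indices, where $0<\delta<1$. By (9) this changes (11) by at most $A\sqrt\delta$. Condition on the other observations and apply (A.2) to the block. This gives
$$\limsup_n|H_n(\tau,\ell_n)|\le A\sqrt\delta+A\delta^{-1/2}\exp(-\delta\tau^2x^2[u]^2/2).$$
By Lemma A.6 we can make $[u]$ arbitrarily large. Letting $\delta\to0$ afterwards proves (10).

*The case $\psi^\perp\notin L^2$.* Divide the indices into blocks $I_1,I_2,I_3$ with $|I_1|=|I_2|=N=\lfloor n/3\rfloor$. Let $\mathcal G$ be generated by $S_{I_1}$, $S_{I_2}$ and $X_{I_3}$. Given $\mathcal G$, the blocks $X_{I_1}$ and $X_{I_2}$ are independent. Write
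$$e^{i\tau Q}=\alpha_1\alpha_2\,e^{i\tau Q_{I_1\times I_2}},$$
where $|\alpha_s|=1$ and $\alpha_s$ depends only on $X_{I_s}$ and $X_{I_3}$.

Let $X'_{I_1}$ be a conditionally independent copy of $X_{I_1}$ given $S_{I_1}$, independent of the other blocks. Put
$$w(y)=\frac{\tau}{n-1}\sum_{i\in I_1}\{\psi(X_i,y)-\psi(X_i',y)\}.$$
The Cauchy–Schwarz inequality in $X_{I_2}$ removes $\alpha_2$. Taking the modulus given $X_{I_1},X'_{I_1}$ then removes $\alpha_1$. Thus
$$|E(e^{i\tau Q}\mid\mathcal G)|^2\le\Lambda:=E\Big\{\big|E\big(e^{i\sum_{j\in I_2}w(X_j)}\mid S_{I_2},X_{I_1},X'_{I_1}\big)\big|\ \Big|\ S_{I_1},S_{I_2}\Big\}.$$
Since $S$ is $\mathcal G$-measurable and $\Lambda$ does not depend on $X_{I_3}$, (8) gives
$$\sup_\ell|H_n(\tau,\ell)|\le A(E\Lambda)^{1/2}.$$

Each of $X_{I_1}$ and $X'_{I_1}$ is an i.i.d. sample, so $E\|w\|_{5/3}^{5/3}\le An^{-2/3}$. Hence $P(\|w\|_{5/3}>N^{-1/3})\to0$, and (A.3) yields
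$$E\Lambda\le A\,Ee^{-N[w]^2/3}+o(1).$$
Let $\eta$ be an independent standard normal vector in $\mathbb R^K$, and set
$$w_\eta(y)=\sqrt{\frac{2N}3}\,\frac\tau{n-1}\sum_k\eta_k\langle\psi(y,\cdot),e_k\rangle .$$
The formula for the Gaussian characteristic function shows that
$$Ee^{-N[w]^2/3}=Ee^{i\sum_{j\in I_1}\{w_\eta(X_j)-w_\eta(X_j')\}}=E\big|E\big(e^{i\sum_{j\in I_1}w_\eta(X_j)}\mid S_{I_1},\eta\big)\big|^2 .$$
For fixed $\eta$ we have $\|w_\eta\|_{5/3}=O(n^{-1/2})$ and $N[w_\eta]^2/3\to2\tau^2|\Psi\eta|^2/81$, where
$$\Psi_{kl}=E\{\psi(X_1,X_2)e_k(X_1)e_l(X_2)\}.$$
A second use of (A.3), with dominated convergence in $\eta$, gives
$$\limsup_nE\Lambda\le A\det\Big(I+\frac{4\tau^2}{81}\Psi^2\Big)^{-1/2}\le A\Big(1+\frac{4\tau^2}{81}\operatorname{tr}\Psi^2\Big)^{-1/2}.$$
By Lemma A.6, $\operatorname{tr}\Psi^2$ can be made arbitrarily large. This completes the proof of (10).

**Step 2. Weak convergence of the error.** We show that for every $\rho\in L^1(\mathbb R)$,
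$$\int D_n(y_n+v)\rho(v)\,dv\to\int r(v)\rho(v)\,dv.\tag{12}$$
The $D_n$ are uniformly bounded, so it suffices to treat $\rho(v)=\int e^{itv}\hat\rho(t)\,dt$ with $\hat\rho$ smooth and compactly supported. By a partition of unity, we may assume that the support lies in $((k-1)\omega,(k+1)\omega)$ for an integer $k$. The Fourier series of $r$ is
$$d\,\phi(x)\sum_{j\ne0}\frac{e^{ij\omega(z+v)}\,Ee^{-ij\omega G}}{2\pi ij}.\tag{13}$$

If $k=0$, the right side of (12) is zero. The left side tends to zero by Parseval's formula and Lemma A.1.

If $k\ne0$, put $\tau=k\omega$ and write $\rho(v)=-\{e^{i\tau v}\rho_0(v)\}'$, where $\hat\rho_0$ is smooth with compact support in $(-\omega,\omega)$. Integrate by parts in (12). The contribution of $E_{1n}$ is exponentially small, because $\hat\rho$ vanishes near zero. Since $e^{i\tau S}=e^{i\tau na}$, the left side of (12) equals
$$e^{i\tau(na-y_n)}\sqrt n\,E\{e^{i\tau Q}\rho_0(S+Q-y_n)\}+o(1).$$
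By Lemma A.3, this is
$$e^{i\tau(na-y_n)}\,d\sum_\ell\rho_0(\ell-y_n)H_n(\tau,\ell)+o(1).$$
Poisson summation gives $d\sum_\ell\rho_0(\ell-y_n)=\int\rho_0$. By (10) and dominated convergence, the limit is
$$e^{-i\tau z}\phi(x)Ee^{i\tau G}\int\rho_0 .$$
On the right side of (12) only the term $j=-k$ of (13) contributes, and it gives the same value.

**Step 3. Conclusion.** Apply (12) to the uniform densities on $[0,\varepsilon]$ and $[-\varepsilon,0]$, and use the monotonicity of $D_n(y)+Ay$. Letting $\varepsilon\to0$, we get
$$r(0-)\le\liminf_nD_n(y_n)\le\limsup_nD_n(y_n)\le r(0+).\tag{14}$$
As $(y_n)$ was arbitrary, $\limsup_n\sup_y|D_n(y)|\le\Gamma$. Part (iii) also follows, since $r=0$ there.

For the lower bound, fix $x$ with $G_x$ defined, and a continuity point $z$ of $R(x,\cdot)$. Choose $y_n=x\sqrt n+O(1)$ with $y_n-na=z$ modulo $d$. In case (b) this forces $V=0$. Hence (14) gives $D_n(y_n)\to R(x,z)$. Since $R(x,\cdot)$ is right-continuous with at most countably many jumps, the limit in (i) follows.

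Under the assumptions of (ii), some $\lambda_j$ is nonzero, so $G_x$ has no atoms. Then $R$ is jointly continuous, and it tends to zero as $|x|\to\infty$, uniformly in $z$. Thus (14) implies (ii).

It remains to check (5) when $\psi^\perp\in L^2$. Put $p_j=\omega^2\lambda_j^2$. Gaussian integration gives
$$|Ee^{ik\omega G_x}|\le\prod_j(1+k^2p_j)^{-1/4},$$
with equality for $x=0$. So the first Fourier coefficient of $R(0,\cdot)$ has modulus $d\phi(0)\Pi/(2\pi)$. This coefficient of a real function is at most $2/\pi$ times its supremum norm, which proves the lower bound.

If $\sum p_j<1$, then $\Pi>1/2$, and the upper bound follows from $|\operatorname{saw}|\le1/2$. Otherwise,
$$\prod_j\frac{1+k^2p_j}{1+p_j}\ge1+(k^2-1)\sum_j\frac{p_j}{1+p_j}\ge\frac{k^2}2 .$$
Summing the Fourier series gives $\Gamma\le d\phi(0)\Pi\,2^{1/4}\pi^{-1}\sum_{k\ge1}k^{-3/2}<d\phi(0)\Pi$. ∎

### 4.2. Proof of Theorem 2.3

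We first show that, almost surely,
$$\frac1n\sum_j|\hat g_j-g(X_j)|^3\to0,\qquad\sum_{i\ne j}\hat h_{ij}^2=O(n^{12/5}),\qquad\frac1{n^2}\sum_{i\ne j}\hat g_i\hat g_j\hat h_{ij}\to c.\tag{15}$$
With $r_j=n^{-1}\sum_{i\ne j}\psi(X_i,X_j)$,
$$\hat g_j-g(X_j)=\frac{n-1}n(\theta-U_n)+\frac{S-2g(X_j)}n+r_j.$$
The sequence $M_n=\sum_{j\le n}|nr_j|^{5/3}$ is a submartingale with $EM_n\le An^2$. Doob's inequality and the Borel–Cantelli lemma along $n=2^k$ give $M_n=O(n^2\log^2n)$ a.s. Hence
$$\sum_j|r_j|^3\le(n^{-5/3}M_n)^{9/5}=o(n),$$
and the first assertion follows from the strong law for U-statistics. The strong law also gives $\sum|\hat h_{ij}|^{5/3}=O(n^2)$, which implies the second. For the third, Hölder's inequality with exponents $5/2$ and $5/3$ lets us replace $\hat g_j$ by $g(X_j)$, and the strong law applies again. The same inequality gives $\sum|\hat g_i\hat g_j\hat h_{ij}|=O(n^2)$.

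Fix a data sequence for which these relations and the strong laws used below hold. Put $\zeta_j=\xi_j-1$, $B^2=\sum\hat g_j^2\sim n$ and $\beta_j=\hat g_j/B$. Then $\sqrt n\,\tilde U_\xi/\sigma_n=L+\Delta$, where
$$L=\sum_j\beta_j\zeta_j,\qquad\Delta=\frac1{nB}\sum_{i<j}\hat h_{ij}\zeta_i\zeta_j,\qquad E^*\Delta^2=O(n^{-3/5}).$$
By Esseen's smoothing inequality it suffices to prove, for each fixed $T$, that
$$\int_{|t|\le T\sqrt n}\big|E^*e^{it(L+\Delta)}-\hat E_{1n}(t)\big|\frac{dt}{|t|}=o(n^{-1/2}).\tag{16}$$

Consider first $|t|\le n^{1/30}$. Replacing $e^{it\Delta}$ by $1+it\Delta$ changes the integral by $O(n^{-8/15})$. Since $\max|\hat g_j|=o(n^{1/3})$, we have $\max|t\beta_j|\to0$. As $s\to0$,
$$\log Ee^{is\zeta_1}=-\frac{s^2}2+\frac{(is)^3}6+o(|s|^3),\qquad\frac{E\zeta_1e^{is\zeta_1}}{Ee^{is\zeta_1}}=is+o(|s|).$$
Together with (15), these give, uniformly in this range,
$$E^*e^{itL}(1+it\Delta)=e^{-t^2/2}\Big\{1+\frac{(it)^3}{\sqrt n}\Big(\frac{Eg^3(X_1)}6+\frac c2+o(1)\Big)\Big\}.$$
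So this range contributes $o(n^{-1/2})$ to (16).

Now let $n^{1/30}<|t|\le T\sqrt n$. By (15), a positive proportion of the indices $j$ satisfy both $b\le|\hat g_j|\le A$ and $\sum_{i\ne j}\hat h_{ij}^2\le An^{7/5}$. Since $\zeta_1$ is non-lattice, $|Ee^{it\beta_j\zeta_1}|\le e^{-bt^2/n}$ for these $j$.

Select $m=\lceil nt^{-2}\log^2n\rceil$ of them, and let $\Delta'$ consist of the terms of $\Delta$ that involve a selected index. Expand $e^{it\Delta'}$ to first order. Every resulting term contains at least $m-2$ of the above characteristic functions as factors, so together they contribute $O(n^{-1})$. The remainder is at most
$$t^2E^*\Delta'^2\le At^2mn^{-8/5}\le An^{-3/5}\log^2n.$$
Integration against $dt/|t|$ proves (16). ∎

## Appendix. Some technical lemmas

Here the assumptions and notation of Section 4.1 are in force.

**Lemma A.1.** *For every $t_0<\omega$,*
$$\int_{|t|\le t_0\sqrt n}\big|Ee^{it(S+Q)/\sqrt n}-\hat E_{1n}(t)\big|\frac{dt}{|t|}=o(n^{-1/2}).$$

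**Proof.** Put $\Delta=Q/\sqrt n$ and $\epsilon_j=e^{itg(X_j)/\sqrt n}-1$, and write $\chi$ for $\chi(t/\sqrt n)$. Then
$$Ee^{itS/\sqrt n}(1+it\Delta)=\chi^n+\tfrac12it\sqrt n\,\chi^{n-2}E\{\psi(X_1,X_2)\epsilon_1\epsilon_2\}.$$
The expectation on the right is bounded by $At^2/n$, and for fixed $t$ it equals $(it)^2c/n+o(1/n)$. By (7), the classical expansion of $\chi^n$ and dominated convergence, the displayed quantity is within $o(n^{-1/2})$ of $\hat E_{1n}$ in the required norm.

It remains to treat $J(t)=Ee^{itS/\sqrt n}\mathcal R(t\Delta)$, where $\mathcal R(s)=e^{is}-1-is$. Note that $|\mathcal R(s)|\le A|s|^{5/3}$. By (6), $E|\Delta|^{5/3}=O(n^{-1/2})$. Writing $\psi$ as a bounded degenerate kernel plus a kernel with small $L^{5/3}$ norm improves this to $o(n^{-1/2})$. Thus $|J(t)|\le o(n^{-1/2})|t|^{5/3}$. By dominated convergence it is enough to show that
$$|J(t)|\le An^{-1/2}|t|^{-1/6},\qquad1\le|t|\le t_0\sqrt n.\tag{A.1}$$

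Let $I$ be a block of $m=\lceil n|t|^{-11/6}\rceil$ indices, so that $|\chi|^{m-2}\le\exp(-b|t|^{1/6})$. Split $\Delta=\Delta'+\Delta''$, where $\Delta'$ contains the pairs meeting $I$. Then
$$\mathcal R(t\Delta)=\mathcal R(t\Delta'')+e^{it\Delta''}\mathcal R(t\Delta')+it\Delta'(e^{it\Delta''}-1).$$
By (6), the first term contributes at most $A|\chi|^m|t|^{5/3}n^{-1/2}$ to $|J(t)|$. The second contributes at most $A|t|^{5/3}mn^{-3/2}\le A|t|^{-1/6}n^{-1/2}$.

For the third, put $f(y)=E\{\psi(X_1,y)\epsilon_1\}$. This function is centered, and $\|f\|_{5/3}\le A|t|/\sqrt n$. We have
$$E(\Delta'e^{itS_I/\sqrt n}\mid X_{I^c})=\frac{\chi^{m-2}}{(n-1)\sqrt n}\Big[m\chi\sum_{j\notin I}f(X_j)+\binom m2E\{\psi(X_1,X_2)\epsilon_1\epsilon_2\}\Big].$$
Its $L^{5/3}$ norm is at most $A|\chi|^{m-2}t^2n^{-2/5}$. Also $\|e^{it\Delta''}-1\|_{5/2}\le A|t|^{2/3}n^{-1/5}$. By Hölder's inequality, the third term contributes at most $A|\chi|^{m-2}|t|^{11/3}n^{-3/5}$. This proves (A.1). ∎

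For $s\ge1$, let $q_s(v)=s^{-1}(1+|v|/s)^{-2}$.

**Lemma A.2.** *Let $Y=S_I+Q_{\mathcal P}$, where $|I|\ge n/2$. Uniformly in $y$, $s\ge1$ and the sets of pairs $\mathcal P,\mathcal P'$,*
$$E\{\min(1,|Q_{\mathcal P'}|/s)\,q_s(Y-y)\}\le A\frac{|\mathcal P'|^{3/5}}{ns}\,\frac{\log n}{\sqrt n}+A\frac{\log^2n}{n^{2/3}}.$$

**Proof.** Divide $I$ into three blocks of size at least $n/7$, and split $\mathcal P'$ into three sets, each missing one block. The suprema of $q_s$ over consecutive unit intervals have a bounded sum. By (6), it therefore suffices to prove
$$E[W;|Y-y|\le1]\le An^{-1/2}(\log n)EW+An^{-2/3}\log^2n$$
when $W\in[0,1]$ does not depend on one of the blocks.

Majorize the indicator of $[-1,1]$ by a nonnegative function whose Fourier transform is bounded and supported in $[-\omega/2,\omega/2]$. The left side is then at most $A\int_{|t|\le\omega/2}|EWe^{itY}|\,dt$. For $|t|\le3n^{-1/2}\log n$, bound the integrand by $EW$.

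For larger $|t|$, choose $m=\lceil t^{-2}\log^2n\rceil$ indices in the block on which $W$ does not depend. Let $Q'$ be the part of $Q_{\mathcal P}$ involving them, and expand $e^{itQ'}$ to first order. By (7), the resulting terms total $O(n|\chi(t)|^{m-2})=O(n^{-1})$. By (6), the remainder is at most $A|t|^{-1/3}n^{-2/3}\log^2n$. Integration finishes the proof. ∎

**Lemma A.3.** *Let $\rho(v)=\int e^{itv}\hat\rho(t)\,dt$, where $\hat\rho$ is smooth with compact support in $(-\omega,\omega)$. For fixed $\tau$,*
$$\sup_y\big|Ee^{i\tau Q}\{\rho(S+Q-y)-\rho(S-y)\}\big|=o(n^{-1/2}).$$

**Proof.** Take a block $I$ of $m=\lceil\sqrt n\rceil$ indices. Write $Q=Q'+Q''$, where $Q'$ contains the pairs meeting $I$. Replacing $Q$ by $Q''$ throughout changes the integrand by at most
$$A\min(1,|Q'|)\{q_1(S+Q-y)+q_1(S+Q''-y)+q_1(S-y)\}.$$
By Lemma A.2, the expectation of this is $O(n^{-3/5}\log n)$.

Now integrate out $X_I$. This replaces $S$ by $S_{I^c}$ and $\rho$ by $\rho_m(v)=\int e^{itv}\chi^m(t)\hat\rho(t)\,dt$. We have (7), $|\chi'(t)|\le|t|$ and $|\chi''(t)|\le1$. Estimating the integral directly, and also after two integrations by parts, we get
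$$|\rho_m(v)|+s|\rho_m'(v)|\le Aq_s(v),\qquad s=\sqrt m.$$
Hence the remaining integrand is at most
$$A\min(1,|Q''|/s)\{q_s(S_{I^c}+Q''-y)+q_s(S_{I^c}-y)\}.$$
By Lemma A.2, its expectation is $O(n^{-11/20}\log n)$. ∎

**Lemma A.4.** *Let $e_1,\dots,e_K$ and $[w]$ be as in Step 1. There are a constant $A$, depending only on the law of $g(X_1)$, and a sequence $\varepsilon_N\to0$ with the following property. If $w$ is real, $\|w\|_{5/3}\le N^{-1/3}$ and $W=\exp\{i\sum_{j\le N}w(X_j)\}$, then*
$$\sqrt N\sup_\ell|E[W;S_N=\ell]|\le Ae^{-N[w]^2/2}+\varepsilon_N,\tag{A.2}$$
$$E|E(W\mid S_N)|\le Ae^{-N[w]^2/3}+\varepsilon_N.\tag{A.3}$$

**Proof.** We suppress the argument $X_1$. With $f(t)=Ee^{i(w+tg)}$,
$$E[W;S_N=\ell]=\frac1\omega\int_{-\omega/2}^{\omega/2}e^{-it\ell}f^N(t)\,dt.\tag{A.4}$$
Put $\beta(t)=E\{g\sin(w+tg)\}$. Bessel's inequality for the system $1,g,e_1,\dots,e_K$ gives
$$|f(t)|^N\le\exp\Big\{-\frac N2\Big(\beta^2(t)+\sum_k|Ee_ke^{i(w+tg)}|^2\Big)\Big\}.\tag{A.5}$$
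Since $1-\cos s\le2|s|^{1/2}$, Hölder's inequality provides $t_1>0$ such that
$$\beta'(t)=E\{g^2\cos(w+tg)\}\ge\tfrac12$$
for $|t|\le t_1$ and large $N$, uniformly in $w$. For $t_1\le|t|\le\omega/2$ we have $|f(t)|\le|\chi(t)|+E|w|\le1-b$.

Next, $|\beta(0)|\le A_1\|w\|_{5/3}$ with $A_1=\|g\|_{5/2}$. So the range $|t|\ge4A_1N^{-1/3}$ contributes $O(\exp(-bN^{1/3}))$ to (A.4). In the remaining range, $\langle e_k,1\rangle=\langle e_k,g\rangle=0$ gives
$$Ee_ke^{i(w+tg)}=i\langle w,e_k\rangle+O(N^{-5/9}).$$
The map $v\mapsto e^{-|v|^2/2}$ is Lipschitz, so the right side of (A.5) is at most
$$e^{-N\beta^2(t)/2}\{e^{-N[w]^2/2}+O(N^{-1/18})\}.$$
As $\beta'\ge1/2$, the first factor has integral at most $2\sqrt{2\pi/N}$. This proves (A.2).

Let $\varrho$ denote the right side of (A.2). By Chebyshev's inequality, for $M\ge1$,
$$E|E(W\mid S_N)|=\sum_\ell|E[W;S_N=\ell]|\le AM\varrho+M^{-2}.$$
Taking $M=\max(1,\varrho^{-1/3})$ gives (A.3). ∎

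**Lemma A.5.** *Suppose that $\psi\in L^2$, that the lattice points $\ell_n$ satisfy $\ell_n/\sqrt n\to x\in\mathbb R$, and that the real functions $w_n$ satisfy $\|w_n\|_{5/3}=o(n^{-1/2})$. Then*
$$\sqrt n\,d^{-1}E\big[e^{i\tau Q+i\sum_jw_n(X_j)};S=\ell_n\big]=\phi(x)Ee^{i\tau G_x}\,(Ee^{iw_n})^n+o(1).$$

**Proof.** For real $f\in L^{5/2}$, Hölder's inequality gives
$$Ee^{iw_n+if/\sqrt n}=Ee^{iw_n}\,Ee^{if/\sqrt n}+o(1/n).\tag{A.6}$$
Fix $0<\delta<1$ and let $I$ be a block of $N=\lceil\delta n\rceil$ indices. By (9), we may replace $Q$ by its part $Q''$ avoiding $I$, at a cost $A\sqrt\delta$.

In (A.4) put $t=s/\sqrt n$. Since $|\beta(0)|=o(n^{-1/2})$, the proof of Lemma A.4 bounds the integrand by $Ae^{-bs^2}$. Applying (A.6) to $sg$, we get, uniformly in lattice points $\ell$,
$$\sqrt n\,d^{-1}E\big[e^{i\sum_{j\in I}w_n(X_j)};S_I=\ell\big]=(Ee^{iw_n})^N\phi_\delta(\ell/\sqrt n)+o(1),$$
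where $\phi_\delta$ is the $N(0,\delta)$ density.

By the joint limit theorem for linear and degenerate U-statistics [7],
$$T_n:=(S_{I^c}/\sqrt n,\,Q'')\Rightarrow(\sqrt{1-\delta}\,Z_0,\,(1-\delta)G_{Z_0}),$$
where $Z_0$ is standard normal and independent of $Z_1,Z_2,\dots$.

Approximate $g$ in $L^2$ by bounded centered functions, and $\psi$ by finite sums of products of such functions. This approximates $T_n$ in probability, for large $n$, by a continuous function of finitely many sums $n^{-1/2}\sum_{j\notin I}f(X_j)$ with $f$ bounded and centered. By (A.6) and Lévy's continuity theorem, $\exp\{i\sum_{j\notin I}w_n(X_j)\}$ is asymptotically uncorrelated with every bounded continuous function of these sums. The same therefore holds for bounded continuous functions of $T_n$.

Up to $O(\sqrt\delta)+o(1)$, the left side of the lemma is thus
$$(Ee^{iw_n})^n\,E\big\{e^{i\tau(1-\delta)G_{Z_0}}\phi_\delta(x-\sqrt{1-\delta}\,Z_0)\big\}.$$
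Let $\delta\to0$ and use the continuity of $(\tau,x)\mapsto Ee^{i\tau G_x}$. ∎

**Lemma A.6.** *As $e_1,\dots,e_K$ range over the systems of Step 1, $[u]$ is unbounded if $u\notin L^2$, and $\operatorname{tr}\Psi^2$ is unbounded if $\psi^\perp\notin L^2$.*

**Proof.** Let $\mathcal E$ be the space of bounded functions orthogonal to $1$ and $g$, and put $\pi_0f=f-Ef-\langle f,g\rangle g$. Bounded functions are dense in $L^3$, and $\pi_0L^3$ is the kernel of two continuous functionals. Hence $\mathcal E$ is dense in $\pi_0L^3$.

Suppose that $\operatorname{tr}\Psi^2\le M^2$ for every system. Then $|\langle\psi,f\rangle|\le M\|f\|_2$ for $f$ in the algebraic tensor product $\mathcal E\otimes\mathcal E$. By density, for every finite sum $f$ of products of bounded functions,
$$|\langle\psi^\perp,f\rangle|=|\langle\psi,(\pi_0\otimes\pi_0)f\rangle|\le M\|f\|_2.$$
Such $f$ are dense in $L^{5/2}$, so $\psi^\perp\in L^2$. The same argument in one variable applies to $u$. ∎
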